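# On the Hamming Risk of Learning with Label Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor can use a label constraint as a training penalty, as a restriction on inference, or both. We ask how many wrong labels each choice produces, relative to the best predictor that obeys the constraint. For models that score each label separately and predict by constrained softmax, we determine the worst-case ratio exactly, as a function of the weight given to the violation in training. At weight zero the ratio is $(1+o(1))\log n/\log\log n$ for $n$ binary labels, even when the constraint is always correct. Every positive weight makes it finite, independently of the number of labels, their alphabets and the constraint. The best positive weight is about $0.13$ and gives a ratio of about $3.93$, while training through constrained inference gives $2$. We also determine how fast the guarantee deteriorates when the model couples its labels.

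## 1 Introduction

In structured prediction, domain knowledge often specifies which combinations of labels are legal. For example, a tagger may not continue an entity that it has not opened, and temporal relations may not form a cycle. A common design scores each label separately and relies on the constraint to make the output coherent.

Wang et al. (2023) compare the ways of training such a system. For a noise-free constraint, three of their objectives belong to one family,
$$\text{cross-entropy risk}+\rho\cdot\text{cross-entropy violation}.$$
Regularization has $\rho>0$. *Post-training* inference, which ignores the constraint until test time, has $\rho=0$. They show that *on-training* inference, which fits the constrained model itself, has $\rho=-1$. In their analysis, enforcing a correct constraint never hurts, and regularization accepts a worse population risk in exchange for better generalization.

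That analysis treats the output as a single class, whereas structured predictors are often judged by the number of wrong labels. How many wrong labels does each value of $\rho$ cost? We answer this by computing the worst ratio $\Lambda(\rho)$ between the Hamming risk of the trained, constrained model and that of the best valid predictor:

$$
\Lambda(\rho)=
\begin{cases}
1+1/|\rho|, & -1\le\rho<0,\\[2pt]
\infty, & \rho=0,\\[2pt]
1+\displaystyle\min_{0<\omega\le\bar\omega}\frac{\log(1/\omega)}{\rho\log\big((1-\omega)(1+1/\rho)\big)}, & \rho>0,
\end{cases}
\qquad \bar\omega=\frac{\rho^\rho}{(1+\rho)^{1+\rho}}. \tag{1}
$$

Thus ignoring the constraint in training is the only choice in the family with no guarantee. In particular, regularization has a benefit that persists with unlimited data.

Our contributions are the following.

1. We find the growth rate of the ratio for post-training inference, with its leading constant (Theorem 3.2), and its exact value for negative weights (Theorem 3.3).
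2. We find the exact ratio for every positive weight (Theorem 4.1). No penalty with the same asymptotic slope does better, and bounded penalties give no guarantee (Corollary 4.3).
3. We show that interactions of strength $B$ between labels raise the ratio for regularization to $\Theta(Be^{2B})$ (Theorem 5.1). We also show that argmax inference requires a different regularizer (Proposition 5.2).

The appendix contains complete proofs.

## 2 Preliminaries

The output space is $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_n$, with $2\le|\mathcal Y_i|<\infty$ and Hamming distance $d$. The data $(X,Y)$ have an arbitrary distribution on $\mathcal X\times\mathcal Y$. We take $\mathcal X$ finite to avoid questions of measurability. The output may be random given $X$, as happens when labels are deterministic but the model sees only part of the instance.

**Model.** A scoring function $f:\mathcal X\times\mathcal Y\to\mathbb R$ defines $P_f(y|x)\propto e^{f(x,y)}$. It is *local* if $f(x,y)=\sum_i f_i(x,y_i)$. Unless stated otherwise, the scoring class $\mathcal F$ is the set $\mathcal F_0$ of all local functions.

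**Label constraint.** A constraint assigns a nonempty set $C(x)\subseteq\mathcal Y$ to each instance. It is *noise-free* if $Y\in C(X)$ almost surely. The constrained conditional model (Chang et al., 2012) is
$$f^\mu(x,y)=f(x,y)-\mu\mathbf 1\{y\notin C(x)\}.$$
For $\mu=\infty$, its distribution is $P_f(\cdot|x)$ conditioned on $C(x)$.

**Training objective.** Let $R_{\rm ce}(f)=\mathbb E[-\log P_f(Y|X)]$. Let $v(x,f)=-\log P_f(C(x)|x)$ be the cross-entropy violation, also called the semantic loss (Xu et al., 2018), and let $V_{\rm ce}(f)=\mathbb E\,v(X,f)$. For $\rho\ge-1$, the objective and its excess are
$$\mathcal L_\rho=R_{\rm ce}+\rho V_{\rm ce},\qquad \mathcal E_\rho(f)=\mathcal L_\rho(f)-\inf_{\mathcal F}\mathcal L_\rho .$$

**Hamming risk.** Let $R_{\rm H}(f)=\mathbb E\,d(\hat Y,Y)$, where $\hat Y\sim P_f(\cdot|X)$ is independent of $Y$ given $X$. This is the $\ell^1$ risk of Wang et al., summed over the labels. Our benchmark is
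$$R^*_{\rm H}=\min\{\mathbb E\,d(h(X),Y):\ h(x)\in C(x)\text{ for all }x\}.$$

**Definition 2.1 (Price).** The *price* of a training objective is the least $\Lambda$ such that, on every problem with a noise-free constraint, every minimizing sequence $(f_k)$ satisfies
$$\limsup_k R_{\rm H}(f_k^\infty)\le\Lambda R^*_{\rm H}.$$
It is infinite if no such number exists. We write $\Lambda(\rho)$ for the price of $\mathcal L_\rho$.

Sequences appear in the definition because the infimum need not be attained by finite scores.

## 3 Inference with Constraints

### 3.1 Post-training Inference

At $\rho=0$, the model converges to the product of the true label marginals. The following example shows what conditioning can do to this product.

**Example 3.1 (Linked labels).** The first $M$ labels take values in $\{1,\dots,K,*\}$, and the other $n-M$ take values in $\{0,*\}$. The valid outputs are
$$a^j=(j,\dots,j,0,\dots,0)\quad(1\le j\le K),\qquad b=(*,\dots,*).$$
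The data give probability $\epsilon<1/2$ to $b$ and $(1-\epsilon)/K$ to each $a^j$. If $f^\infty$ outputs $b$ with probability $t$, then
$$R^*_{\rm H}\le M+\epsilon n,\qquad R_{\rm H}(f^\infty)\ge n\big(\epsilon+t(1-2\epsilon)\big). \tag{2}$$
For the product of the true marginals,
$$\frac t{1-t}=K^{M-1}\Big(\frac{\epsilon}{1-\epsilon}\Big)^n. \tag{3}$$
Independently drawn labels rarely agree on $j$. For $M=2$ and large $K$, uncertainty about two labels therefore makes the model get all $n$ labels wrong on most examples.

The failure persists for binary labels, and we can identify its size.

**Theorem 3.2 (Price of post-training inference).** Fix $K\ge2$. Over problems with $n$ labels and alphabets of size at most $K$, the price of $\mathcal L_0$ is
$$(1+o(1))\frac{\log n}{\log\log n}\qquad(n\to\infty).$$
In particular, $\Lambda(0)=\infty$.

Before conditioning, the same model has Hamming risk at most $2R^*_{\rm H}$, by the triangle inequality. Enforcing a correct constraint can thus multiply the Hamming risk by an unbounded factor while lowering the cross-entropy.

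### 3.2 On-training Inference

For a noise-free constraint and $0<r\le1$,
$$\mathcal L_{-r}(f)=(1-r)R_{\rm ce}(f)+rR_{\rm ce}(f^\infty).$$
A negative weight amounts to using constrained inference on a random fraction $r$ of the training steps.

**Theorem 3.3 (Price of on-training inference).** Let $C$ be noise-free, and let $\mathcal F$ be any class closed under adding local functions. Every $f\in\mathcal F$ satisfies
$$R_{\rm H}(f^\infty)\le\Big(1+\frac1r\Big)R^*_{\rm H}+\frac nr\sqrt{\mathcal E_{-r}(f)/2}.$$
For local models the factor is exact: $\Lambda(-r)=1+1/r$.

**Comparison with existing results.** At $r=1$, the upper bound combines moment matching with the factor-two argument of Cover and Hart (1967). Papay et al. (2022) use repeated labels to show that post-training inference can lose arbitrarily much likelihood, and they give an example where it selects the wrong mode. Example 3.1 uses the same repetition device. Theorems 3.2 and 3.3 give matching upper and lower bounds on the resulting label errors.

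## 4 Regularization with Constraints

### 4.1 The Exact Price

For $\rho>0$, put
$$\lambda=\frac{\rho}{1+\rho},\qquad \bar\omega=(1-\lambda)\lambda^\rho,\qquad \gamma(\omega)=\log\frac{1-\omega}{\lambda}.$$
Note that $\gamma(\omega)>0$ on $(0,\bar\omega]$.

**Theorem 4.1 (Price of regularization).** Let $\rho>0$.

(a) For every constraint, noisy or not, every local $f$, every $\mu\in[0,\infty]$ and every $\omega\in(0,\bar\omega]$,
$$R_{\rm H}(f^\mu)\le\Big(1+\frac{\log(1/\omega)}{\rho\gamma(\omega)}\Big)R^*_{\rm H}+\frac{\mathcal E_\rho(f)}{\rho\gamma(\omega)}.$$

(b) The best factor in (a) cannot be improved, even for noise-free constraints and $\mu=\infty$. That is, $\Lambda(\rho)$ is given by (1).

(c) We have $\Lambda(\rho)\sim\log(1/\rho)/\log\log(1/\rho)$ as $\rho\downarrow0$, and $\Lambda(\rho)\sim\log\rho$ as $\rho\to\infty$.

Neither coefficient in (a) depends on $n$, the alphabets or the constraint. The table gives numerical values of (1). Among positive weights, the numerical minimum is near $0.13$.

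| $\rho$ | $-1$ | $-0.1$ | $0$ | $10^{-6}$ | $10^{-3}$ | $0.13$ | $1$ | $10$ | $10^3$ |
|---|---|---|---|---|---|---|---|---|---|
| $\Lambda(\rho)$ | 2 | 11 | $\infty$ | 6.50 | 4.83 | 3.93 | 4.40 | 6.21 | 11.24 |

**Why a small weight helps.** The model can always shift its probabilities toward one valid output. Doing so brings the objective within $\log(1/\bar\omega)$ per wrong label of the least possible cross-entropy, however many alternatives each label has (Lemma A.2). An optimal model therefore cannot leave the valid set with the tiny mass seen in Example 3.1. The exact constant comes from choosing the shift so that its gain on correct labels pays for all the new errors caused by sampling and conditioning.

**Why a large weight hurts.** The cost $\log(1/\bar\omega)$ grows like $\log\rho$. A heavily regularized model may prefer a large, distant region of valid outputs, which it can reach without committing to any one of them. The following family exploits this preference and is extremal for every $\rho>0$.

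**Example 4.2 (A distant valid region).** The first block has $M$ labels in $\{1,\dots,K\}$. In the data, they all equal one uniformly random value. The second block has $L$ bits. Independently of the first block, they are all one with probability $\epsilon$ and all zero otherwise. The constraint is $C_0\cup C_1$, where:

- $C_0$ contains the $K$ outputs with a constant first block and a zero second block;
- $C_1$ contains all outputs with at least $tL$ ones in the second block, for a fixed $t\in(0,1)$.

### 4.2 Other Penalties

**Corollary 4.3 (Penalties with the same slope).** Let $\pi:[0,\infty)\to\mathbb R$ be continuous, with $\pi(v)/v\to\rho\in[0,\infty)$ as $v\to\infty$. The price of $R_{\rm ce}(f)+\mathbb E\,\pi(v(X,f))$ is at least $\Lambda(\rho)$.

The violation probability $1-e^{-v}$ has slope zero, so adding any fixed multiple of it to the cross-entropy leaves the price infinite. The corollary also covers the combined objective $R_{\rm ce}(f^\mu)+\rho V_{\rm ce}(f^\mu)$ of Wang et al. (Section 5.1), for which
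$$\pi(v)=\rho v+(1+\rho)\log\big(e^{-\mu}+(1-e^{-\mu})e^{-v}\big).$$
Training with a fixed finite $\mu$ therefore cannot lower the price of strict inference at test time.

**Comparison with existing results.** Wang et al. (Section 3.2) bound the population risk that regularization can add. Van Krieken et al. (2024) show that the semantic loss pushes independent models toward determinism, and identify this as a source of overconfidence. Theorem 4.1 shows that a moderate amount of this pressure, combined with supervision, makes conditioning safe for the Hamming risk.

## 5 Beyond Local Scores and Softmax Inference

### 5.1 Interactions between Labels

Say that $W$ has *strength* at most $B$ if $|W(x,y)-W(x,y')|\le B\,d(y,y')$ for all $x,y,y'$. Let $\Lambda_B(\rho)$ be the price of $\mathcal L_\rho$ when the worst case also ranges over classes $\mathcal F_0+\mathcal W$, with every $W\in\mathcal W$ of strength at most $B$.

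**Theorem 5.1 (Price with interactions).** For $\rho>0$,
$$\Lambda_B(\rho)\le1+\frac{3B+\log(2+2\rho)+1/2}{\rho\log\big(1+e^{-2B}/(2\rho)\big)}.$$
For fixed $\rho>0$, this order is exact: $\Lambda_B(\rho)=\Theta(Be^{2B})$ as $B\to\infty$.

In contrast, Theorem 3.3 gives $\Lambda_B(-r)=1+1/r$ for all $B$. Regularization can replace on-training inference, up to a constant factor, only while the interactions remain bounded.

### 5.2 Argmax Inference

Let $\hat y_f(x)$ be any maximizer of $f(x,\cdot)$ over $C(x)$, and put $V_{\max}(f)=\mathbb E[-\log P_f(\hat y_f(X)|X)]$. This penalty trains the model on its own constrained prediction, as in constraint-driven learning (Chang et al., 2007).

**Proposition 5.2 (Matching the regularizer to the inference).**

(a) For every $\rho\ge-1$, the ratio $\mathbb E\,d(\hat y_f(X),Y)/R^*_{\rm H}$ is unbounded over noise-free problems and minimizers $f$ of $\mathcal L_\rho$.

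(b) Let $\rho>0$. If a local $f$ is within $\delta$ of the infimum of $R_{\rm ce}+\rho V_{\max}$, then
$$\mathbb E\,d(\hat y_f(X),Y)\le\Big(1+\frac{\rho\log(1+1/\rho)}{\log(1+\rho)}\Big)R^*_{\rm H}+\frac{\delta}{\log(1+\rho)}.$$

The factor in (b) equals $2$ at $\rho=1$ and tends to $1$ as $\rho\to\infty$. We do not claim that it is optimal.

## 6 Related Works

**Inference with constraints.** Punyakanok et al. (2005) compare the two inference schemes through generalization bounds. Papay et al. (2022) and Wang et al. (2023) order them by likelihood. Kim (2026) shows that on-training inference can reduce the size and data requirements of autoregressive models. We know of no earlier determination of their worst-case Hamming approximation ratios.

**Regularization with constraints.** Constraint-driven learning (Chang et al., 2007), posterior regularization (Ganchev et al., 2010) and the semantic loss (Xu et al., 2018) are largely motivated by the use of unlabeled data. Our guarantee concerns a separate effect, which remains when the distribution is known.

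**Decoding from marginals.** Posterior-Viterbi decoding (Fariselli et al., 2005) maximizes the product of marginals over valid paths. Maximizing their sum is a different rule and is Hamming-optimal (Lember and Koloydenko, 2010). Nowak-Vila et al. (2019) develop such loss-specific decoders in general. A learner free to change the decoder can therefore attain $R^*_{\rm H}$. Our results concern the constrained model's own predictions, as used, for instance, when sampling valid outputs.

## 7 Conclusion and Future Works

We computed the worst-case Hamming risk along the family of objectives that joins on-training inference, post-training inference and regularization. For local models it is within a constant factor of optimal at every weight except zero.

These results concern population objectives with unrestricted local scores. They do not give an efficient way to minimize $\mathcal L_\rho$, which is in general nonconvex for $\rho>0$. It remains open to determine the price for particular families of constraints, such as transitivity or matchings.

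# Appendix

## A Two Lemmas

We omit $x$ when the instance is fixed, and all lower bounds use a single instance. We write $\mathbb E_f$ for expectation under $P_f$, $m_i$ for the law of $Y_i$, and $H_0=\sum_i\operatorname{Ent}(m_i)$. A local model has $P_f=\prod_i q_i$ and cross-entropy $H_0+\sum_i\mathrm{KL}(m_i\|q_i)$.

The first lemma is a standard change of measure. Controlling the Hamming displacement of a conditioned product measure by $-\log P(C)$ is an idea of Marton (1986).

**Lemma A.1.** For $N:\mathcal Y\to\mathbb R$, $\gamma>0$ and $\mu\in[0,\infty]$,
$$\gamma\,\mathbb E_{f^\mu}N\le v(f)+\log\mathbb E_fe^{\gamma N}.$$

*Proof.* Use Jensen's inequality and $P_{f^\mu}\le P_f/P_f(C)$. ∎

**Lemma A.2.** Let $\rho>0$, and let $m$ be a distribution on a finite set with $m(a)=1-\epsilon$. Then
$$\inf_q\big[\mathrm{KL}(m\|q)-\rho\log q(a)\big]=\Gamma(\epsilon):=(1+\rho)\operatorname{ent}\Big(\frac\epsilon{1+\rho}\Big)-\operatorname{ent}(\epsilon),$$
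where $\operatorname{ent}$ is binary entropy. Moreover, $\Gamma'(0)=\log(1+\rho)$, $\Gamma(1)=\log(1/\bar\omega)$, and
$$\epsilon\log(1+\rho)\le\Gamma(\epsilon)\le\epsilon\log(1/\bar\omega).$$

*Proof.* The optimum over the closed simplex is $q=(m+\rho\delta_a)/(1+\rho)$, with value $(1+\rho)\operatorname{Ent}(q)-\operatorname{Ent}(m)$. The entropy terms conditional on being different from $a$ cancel, which leaves $\Gamma(\epsilon)$. Its derivative is $\log(1+\rho/(1-\epsilon))$, so $\Gamma$ is convex. Together with $\Gamma(0)=0$, this gives the two bounds. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3.2

Along a minimizing sequence, $P_f$ converges to $m=\prod_im_i$ at every instance of positive probability. Since $C$ is noise-free, $m(C)>0$. It therefore suffices to study $m(\cdot|C)$.

*Upper bound.* Let $a\in C$ be optimal at the instance. Put $\epsilon_i=1-m_i(a_i)$, $E=\sum_i\epsilon_i$ and $\ell=\log(2eKn)\ge2$. We claim that $-\log m(C)\le\ell E$.

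If $E\le1/2$, this follows from $m(C)\ge m(a)\ge1-E$. If $E>1/2$, use $m(C)\ge m(Y)$ and concavity to get
$$-\log m(C)\le H_0\le\sum_i\epsilon_i\log\frac{eK}{\epsilon_i}\le E\log\frac{eKn}{E}\le\ell E.$$

Lemma A.1, with $N=d(a,\cdot)$, now gives $\gamma\,\mathbb E\,d(a,\hat Y)\le(\ell+e^\gamma-1)E$. Choose $e^\gamma=\ell/\log\ell$, apply the triangle inequality, and average over instances.

*Lower bound.* Fix an integer $D\ge3$ and set
$$G=\Big\lfloor\frac n{2D}\Big\rfloor,\qquad\epsilon=\frac1{\log n},\qquad L=\Big\lfloor\frac{(D-2)\log n}{\log\log n}\Big\rfloor.$$
Among $n$ bits, reserve $G$ groups of $D$ bits, one block of $L$ bits and one flag bit, all disjoint. With probability $\epsilon$, $Y$ is the indicator of the block. Otherwise it is the indicator of a uniformly chosen group. Let $C$ consist of these vectors and the indicator of the flag. Predicting the latter shows that $R^*_{\rm H}\le1+D+\epsilon L=D+1+o(1)$.

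Relative to $m(0)$, the flag vector has weight zero. The group vectors have total weight at most $G(G-1)^{-D}=O(n^{1-D})$, and the block vector has weight at least $\epsilon^L\ge n^{2-D}$. The constrained model thus outputs the block vector with probability $1-o(1)$, and its risk is at least $(1-o(1))L$. The ratio is at least
$$(1-o(1))\,\frac{D-2}{D+1}\cdot\frac{\log n}{\log\log n}.$$
Since $D$ is arbitrary, the theorem follows. ∎

### B.2 Proof of Theorem 3.3

*Upper bound.* Let $h$ attain $R^*_{\rm H}$. Put $g(x,y)=d(h(x),y)$ and $\phi(\tau)=\mathcal L_{-r}(f+\tau g)$. We have
$$\mathcal L_{-r}(f)=\mathbb E\Big[-f(X,Y)+(1-r)\log\sum_{y}e^{f(X,y)}+r\log\sum_{y\in C(X)}e^{f(X,y)}\Big].$$
Hence $\phi''$ is an average of variances of $g$, so $\phi''\le n^2/4$. Minimizing the resulting quadratic upper bound on $\phi$ gives $\mathcal E_{-r}(f)\ge2\phi'(0)^2/n^2$.

On the other hand, for $\hat Y\sim P_{f^\infty}(\cdot|X)$,
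$$\phi'(0)\ge-R^*_{\rm H}+r\,\mathbb E\,d(h(X),\hat Y).$$
Combining these inequalities with the triangle inequality proves the bound.

*Lower bound.* Use Example 3.1 with $M=2$ and $\epsilon<r$. If $r=1$, some local $f$ makes $P_{f^\infty}$ equal to the data distribution. This $f$ is a minimizer and has $t=\epsilon$.

If $r<1$, a minimizer exists, because $\mathcal L_{-r}\ge(1-r)R_{\rm ce}$ and all marginal probabilities are positive. By convexity we may take it symmetric in the values $1,\dots,K$. Stationarity in the score of $*$ shows that all the $q_i(*)$ equal one number $z$, and
$$(1-r)z+rt=\epsilon,\qquad\frac t{1-t}=K\Big(\frac z{1-z}\Big)^n.$$
The first equation gives $t\le\epsilon/r<1$. As $K\to\infty$, the second forces $z\to0$, so $t\to\epsilon/r$.

In both cases, let $n\to\infty$ and then $\epsilon\to0$ in (2). The lower bound on the ratio tends to $1+1/r$. ∎

## C Proofs from Section 4

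### C.1 A Scalar Inequality

The function $\xi(1-\xi)^\rho$ increases from $0$ to $\bar\omega$ on $[0,1-\lambda]$.

**Lemma C.1.** Let $0<\omega\le\bar\omega$ and $0<s<1$. Let $\xi\in(0,1-\lambda)$ solve $\xi(1-\xi)^\rho=\omega s$. Then
$$\log\frac{1-s}{(1-\xi)^{1+\rho}}\le-\rho\,(e^{\gamma(\omega)}-1)\,s.$$

*Proof.* Put $\Psi(s)=-\log(1-s)-s$. Since $\rho(e^{\gamma(\omega)}-1)=1-(1+\rho)\omega$, the claim is
$$\Psi(s)+(1+\rho)\big[\log(1-\xi)+\xi(1-\xi)^\rho\big]\ge0.$$
The function $\Psi$ is increasing, and $s\ge\sigma:=\xi(1-\xi)^\rho/\bar\omega$. It suffices to prove the inequality with $\sigma$ in place of $s$. Call the resulting left side $\Delta(\xi)$, and note that $\Delta(0)=0$.

Set $u=(1+\rho)\xi\in(0,1)$ and $A=((1-\xi)/\lambda)^\rho\ge1$. Then $u\le uA=\sigma<1$, and
$$
\begin{aligned}
\frac{1-\xi}{1+\rho}\Delta'(\xi)
&=uA^2\,\frac{1-u}{1-\sigma}+(1-u)(1-\xi)^\rho-1\\
&\ge uA+(1-u)(1-\xi)^\rho-1\\
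&\ge\Big(\frac{1-\xi}{\lambda^u}\Big)^\rho-1\ \ge\ 0.
\end{aligned}
$$
The last two steps use the weighted AM–GM inequality. The final one uses it in the form $1-\xi=(1-u)+u\lambda\ge\lambda^u$. ∎

### C.2 Proof of Theorem 4.1(a)

*Step 1. Constructing a competitor.* Let $h$ attain $R^*_{\rm H}$, and write $\gamma=\gamma(\omega)$. At each instance put $a=h(x)$ and $s_i=1-q_i(a_i)$, and obtain $\xi_i$ from Lemma C.1. Define a local model $f'$ by
$$q_i'(a_i)=1-\xi_i,\qquad q_i'(k)=q_i(k)\,\xi_i/s_i\quad(k\ne a_i).$$

*Step 2. Comparing losses.* Fix any true output $y$, valid or not. Define
$$J(f)=-\log P_f(y)+\rho v(f),\qquad S=\{i:y_i=a_i\},\qquad N(\hat y)=|\{i\in S:\hat y_i\ne a_i\}|.$$
Since $P_{f'}(C)\ge P_{f'}(a)=\prod_i(1-\xi_i)$,
$$J(f')\le-\log P_f(y)+\sum_{i\notin S}\log\frac{s_i}{\xi_i(1-\xi_i)^\rho}+\sum_{i\in S}\log\frac{1-s_i}{(1-\xi_i)^{1+\rho}}.$$
Each term of the first sum equals $c:=\log(1/\omega)$. By Lemma C.1, the second sum is at most $-\rho(e^\gamma-1)\sum_{i\in S}s_i$. By independence, $\log\mathbb E_fe^{\gamma N}\le(e^\gamma-1)\sum_{i\in S}s_i$. Therefore
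$$J(f')\le-\log P_f(y)+c\,d(a,y)-\rho\log\mathbb E_fe^{\gamma N}. \tag{4}$$

*Step 3. Bounding the risk.* Lemma A.1 and (4) give
$$\rho\gamma\,\mathbb E_{f^\mu}N\le J(f)-J(f')+c\,d(a,y).$$
Also $d(\hat y,y)\le d(a,y)+N(\hat y)$. Since $f'$ does not depend on $y$, averaging over $(X,Y)$ yields
$$R_{\rm H}(f^\mu)\le\Big(1+\frac c{\rho\gamma}\Big)R^*_{\rm H}+\frac{\mathcal L_\rho(f)-\mathcal L_\rho(f')}{\rho\gamma}.$$
The last numerator is at most $\mathcal E_\rho(f)$. ∎

### C.3 Proof of Theorem 4.1(b)

*Step 1. The optimal $\omega$.* Let $\omega$ minimize $\log(1/\omega)/\gamma(\omega)$ on $(0,\bar\omega]$, and write $\gamma=\gamma(\omega)$. Put
$$\alpha=\frac{\rho\omega}{1-\omega},\qquad\kappa=\frac{\rho\gamma}{\log(1/\omega)}-\alpha.$$
The logarithmic derivative of the minimized function is $-\kappa/(\rho\omega\gamma)$. Hence $\kappa\ge0$, and $\kappa=0$ unless $\omega=\bar\omega$. In either case,
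$$\rho\gamma-\alpha\log(1/\omega)=\kappa\,\Gamma(1). \tag{5}$$

*Step 2. Choosing the problem.* Fix $\delta>0$. Use Example 4.2 with a small rational $t$, with $L\to\infty$ through values that make $tL$ an integer, and with
$$\epsilon=\alpha t<1/2,\qquad M=\lceil(\kappa+\delta)tL\rceil.$$
Put $z=te^{-\gamma}=(\epsilon+\rho t)/(1+\rho)$ and $T=\mathrm{kl}(\epsilon\|z)+\rho\,\mathrm{kl}(t\|z)$, where $\mathrm{kl}$ is Bernoulli relative entropy.

For $p$ and $z$ of order $t$, we have $\mathrm{kl}(p\|z)=p\log(p/z)-p+z+O(t^2)$. The terms $-p+z$ cancel in $T$, and $\epsilon/z=(1+\rho)\omega$. Thus, as $t\to0$,
$$T/t\to\alpha\log((1+\rho)\omega)+\rho\gamma,\qquad\Gamma(\epsilon)/t\to\alpha\log(1+\rho).$$
By (5), $(T-\Gamma(\epsilon))/t\to\kappa\Gamma(1)$. For all sufficiently small $t$ and large $K$, it follows that
$$\beta:=(\kappa+\delta)\,t\,\Gamma(1-1/K)+\Gamma(\epsilon)-T>0.$$

*Step 3. Near-minimizers choose $C_1$.* Consider the model that is uniform on the first block and has independent Bernoulli$(z)$ bits on the second. It produces exactly $tL$ ones with probability at least $(L+1)^{-2}e^{-L\,\mathrm{kl}(t\|z)}$ (Cover and Thomas, 2006, Theorem 11.1.4). Therefore
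$$\inf\mathcal L_\rho\le H_0+LT+2\rho\log(L+1).$$

Now take any local $f$, and put $\eta=P_{f^\infty}(C_0)$. Some $a\in C_0$ satisfies $P_f(C)\le KP_f(a)/\eta$. Applying Lemma A.2 to each label gives
$$\mathcal L_\rho(f)\ge H_0+M\,\Gamma(1-1/K)+L\,\Gamma(\epsilon)-\rho\log(K/\eta).$$
Subtracting, we obtain
$$\mathcal E_\rho(f)\ge\beta L-\rho\log\big(K(L+1)^2/\eta\big).$$
So $\eta\to0$ for all models with $\mathcal E_\rho(f)=o(L)$.

*Step 4. Computing the ratio.* Predicting an element of $C_0$ shows that $R^*_{\rm H}\le M+\epsilon L$. Every element of $C_1$ has risk at least $M(1-1/K)+L(\epsilon+t(1-2\epsilon))$. As $L\to\infty$, the lower limit of the ratio is therefore at least
$$\frac{(\kappa+\delta)(1-1/K)+\alpha+1-2\alpha t}{\kappa+\delta+\alpha}.$$
Let $t\to0$ and $K\to\infty$, and then let $\delta\to0$. The limit is
$$1+\frac1{\kappa+\alpha}=1+\frac{\log(1/\omega)}{\rho\gamma}.\qquad∎$$

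### C.4 Proof of Theorem 4.1(c)

We always have $\log(1/\omega)\ge1-\omega=\lambda e^{\gamma(\omega)}$. As $\rho\downarrow0$, we have $\bar\omega\to1$, so the two sides are asymptotically equal at $\bar\omega$. Moreover,
$$e^{\gamma(\omega)}\ge e^{\gamma(\bar\omega)}=1+\frac{1-\lambda^\rho}\rho\sim\log(1/\rho).$$
Since $e^\gamma/\gamma$ increases for $\gamma\ge1$ and $\lambda\sim\rho$, the first claim follows.

For the second, $\rho\gamma(\omega)\le1$ and $\bar\omega\le1/\rho$ give $\Lambda(\rho)\ge\log\rho$. The choice $\omega=1/(\rho\log\rho)$ is admissible for large $\rho$ and gives $\Lambda(\rho)\le(1+o(1))\log\rho$. ∎

### C.5 Proof of Corollary 4.3

We first show the following. For every $\rho\ge0$ and $\Lambda'<\Lambda(\rho)$, there is a sequence of problems, with bounded alphabets and $n\to\infty$, on which $\mathcal E_\rho(f)=o(n)$ eventually forces a ratio above $\Lambda'$. For $\rho>0$, this was proved in C.3.

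For $\rho=0$, use Example 3.1 with fixed small $\epsilon$, fixed $K$ satisfying $K^\epsilon>1/\epsilon$, and $M=\lceil\epsilon n\rceil$. The odds (3) grow exponentially in $n$. With $z_{ik}=\log(q_i(k)/m_i(k))$,
$$\mathcal E_0(f)=\sum_{i,k}m_i(k)\,(e^{z_{ik}}-1-z_{ik}).$$
The $m_i(k)$ are bounded away from zero. Also, for each $\delta>0$ there is a constant $c_\delta$ with $|z|\le\delta+c_\delta(e^z-1-z)$ for all $z$. Hence $\mathcal E_0(f)=o(n)$ implies $\sum_{i,k}|z_{ik}|=o(n)$, and the odds change only by a factor $e^{o(n)}$. Thus $t\to1$, and (2) gives a limiting ratio of at least $(1-\epsilon)/(2\epsilon)$.

Now let $\mathcal L_\pi$ be the new objective. For every $\delta>0$ there is a constant $c'_\delta$ with $|\pi(v)-\rho v|\le\delta v+c'_\delta$. For a noise-free constraint, $V_{\rm ce}\le R_{\rm ce}\le\mathcal L_\rho$, so
$$(1-\delta)\mathcal L_\rho-c'_\delta\le\mathcal L_\pi\le(1+\delta)\mathcal L_\rho+c'_\delta.$$
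The uniform model shows that $\inf\mathcal L_\rho=O(n)$ on our problems. Consequently, models within $1$ of $\inf\mathcal L_\pi$ have $\mathcal E_\rho=o(n)$ uniformly, and the statement above applies. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 5.1

*Upper bound.* Write $f=g+W$ with $g$ local and $P_g=\prod_iq_i$. Define $a$, $s_i$, $S$, $N$ and $J$ as in C.2, and put $o_i=s_i/(1-s_i)$. For $Z=1/P_f(a)$, the strength assumption gives
$$\prod_i(1+e^{-B}o_i)\le Z\le\prod_i(1+e^Bo_i). \tag{6}$$

Let $\omega=e^{-2B}/(2+2\rho)$. Obtain $f'$ by subtracting $\log((1+o_i)/\omega)$ from the local score of every value other than $a_i$. This replaces $o_i$ by $\omega s_i$. By (6), $Z'=1/P_{f'}(a)$ satisfies $(1+\rho)\log Z'\le\frac12e^{-B}\sum_is_i$. Since $P_{f'}(C)\ge1/Z'$,
$$
\begin{aligned}
J(f')+\log P_f(y)
&\le\sum_{i\notin S}\log\frac{1+o_i}{\omega}-\log Z+(1+\rho)\log Z'\\
&\le c\,d(a,y)-\tfrac12e^{-B}\sum_{i\in S}s_i,
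\end{aligned}
$$
where $c=3B+\log(2+2\rho)+1/2$. The second line uses the lower bound in (6). For $i\notin S$ it uses $1+o_i\le e^B(1+e^{-B}o_i)$, and for $i\in S$ it uses $\log(1+e^{-B}o_i)\ge e^{-B}s_i$.

Under $P_f$, given all other labels, label $i$ differs from $a_i$ with odds at most $e^Bo_i$, and hence with probability at most $e^Bs_i$. Successive conditioning gives
$$\log\mathbb E_fe^{\gamma N}\le(e^\gamma-1)e^B\sum_{i\in S}s_i.$$
With $e^\gamma=1+e^{-2B}/(2\rho)$, inequality (4) follows. Step 3 of C.2 completes the bound.

*Lower bound.* Put $c_0=\min(1,\rho/2)$. Use Example 4.2 with $K=2$, $M=8$, $\epsilon=0$, $t=1/2$ and $L=\lfloor c_0Be^{2B}/2\rfloor$. Then $R^*_{\rm H}\le4$.

Write an output as $(y',y'')$ according to the two blocks. Let $Q$ be the equal mixture of two laws of $L$ independent bits, one with odds $e^{-2B}$ of a one and the other with odds $1$. Let $\mathcal W$ contain the single function
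$$W(y',y'')=-B\,\mathbf 1\{y'\text{ is constant}\}+\log Q(y'')+B\sum_iy''_i.$$
Changing a zero to a one multiplies $Q$ by a factor in $[e^{-2B},1]$. Hence $W$ has strength at most $B$.

Adding the local function $-B\sum_iy_i''$ gives the second block the law $Q$. Under this model, each constant first block has probability at least $2^{-8}e^{-B}$, and $C_1$ has probability at least $1/4$. Also $-\log Q(0)\le\log2+Le^{-2B}$. Thus
$$\inf\mathcal L_\rho\le B+c_0B/2+9\log2+\rho\log4. \tag{7}$$

Now suppose that $P_{f^\infty}(C_0)\ge1/2$. Let $p_j$ be the probability under $P_f$ that the first block is constantly $j$. By symmetry we may assume $P_f(C)\le4p_1$, so
$$\mathcal L_\rho(f)\ge-\tfrac12\log(p_1p_2)-\rho\log(4p_1).$$
The two blocks are independent under $P_f$. For a nonconstant first block $y'$ and its complement $\bar y'$, we therefore have $p_1p_2=e^{-2B}P_f(y')P_f(\bar y')\le e^{-2B}$.

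Let $o_1,\dots,o_8$ be the local odds of value $2$ against value $1$. There are two cases.

- If some $o_i\ge e^{-B/2}$, the block with a single $2$ in position $i$ has probability $p_1o_ie^B\le1$. Hence $p_1\le e^{-B/2}$.
- Otherwise, $p_2=p_1\prod_io_i\le e^{-4B}$.

In both cases $\mathcal L_\rho(f)\ge B+c_0B-\rho\log4$, which exceeds (7) for large $B$. Every minimizing sequence therefore eventually has $P_{f^\infty}(C_1)>1/2$, and so has risk at least $L/4$. Hence $\Lambda_B(\rho)\ge L/16$. ∎

### D.2 Proof of Proposition 5.2

(a) Use Example 3.1 with $M=1$ and $\epsilon=1/n$. For $K=1$, a minimizer exists by the arguments of B.2, using $\mathcal L_\rho\ge R_{\rm ce}$ when $\rho\ge0$.

For general $K$, merging the values $1,\dots,K$ preserves the violation of any model. It lowers the cross-entropy by at least $(1-\epsilon)\log K$, with equality when these values are equally likely. Taking the minimizer for $K=1$ and splitting the probability of value $1$ evenly thus gives a minimizer for every $K$. For large $K$, its most likely valid output is $b$, whose risk is $n-1$. Meanwhile $R^*_{\rm H}\le2$.

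(b) Apply Lemma A.2 to each label of $\hat y_f(x)$ and average over instances. This gives
$$R_{\rm ce}(f)+\rho V_{\max}(f)\ge\mathbb E H_0+\log(1+\rho)\,\mathbb E\,d(\hat y_f(X),Y).$$
For an optimal valid predictor $h$, every model satisfies $P_f(\hat y_f(x)|x)\ge P_f(h(x)|x)$. Applying Lemma A.2 to the labels of $h(x)$ shows that the infimum of the objective is at most $\mathbb EH_0+\log(1/\bar\omega)R^*_{\rm H}$. Compare the two bounds and use $\log(1/\bar\omega)=\log(1+\rho)+\rho\log(1+1/\rho)$. ∎
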